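# Multi-Party Private Data Release for Linear Regression Without an Eigenvalue Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $m$ parties holds $d_j$ of the $d$ features of the same i.i.d. subjects, and one party holds the label. All values lie in $[-1,1]$, and each party publishes one private message. The least squares guarantee of Yang et al. for this model requires a nonsingular second-moment matrix. We assume instead that some population minimizer has norm at most $R$. Under $\rho$-zero-concentrated differential privacy with $\rho\le1$, the number of subjects necessary and sufficient for excess loss $\alpha$ with probability $3/4$ is, up to universal constants,
$$\frac{R^2}{\rho\alpha^2}\Big[d+\min\Big\{1,\frac{R^2}{\alpha}\Big\}\Big(\sum_jd_j^2+\alpha\,d\max_jd_j\Big)\Big].$$
This holds for $\alpha\le c\min\{1/\log m,\,R^2d\}$, provided that either $R\ge1$ and at least two parties hold features, or $R\le1$ and some party with the most features does not hold the label. Under $(\varepsilon,\delta)$-privacy with $\varepsilon\le1$ and small $\delta>0$, the formula holds with $\rho=\varepsilon^2$ up to a factor $\log(1/\delta)$. We also sharpen the coefficient guarantee of Yang et al. in the nonsingular case.

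## BACKGROUND

[0001] Institutions that record different attributes of the same people often record nearly the same quantity twice. The merged table is then singular or close to singular, and no institution may be able to see this from its own columns. Prediction remains meaningful for such a table. This paper determines what it costs when each institution releases its columns privately and only once.

## DETAILED DESCRIPTION

[0002] Yang et al. [1] let the parties multiply their tables by a common $k\times n$ sign matrix and add Gaussian noise. An analyst then runs least squares. Let $d_{\max}=\max_jd_j$ and $\sigma^2\asymp\log(1/\delta)/\varepsilon^2$. In the sharper form given in [2], their main theorem bounds $\mathbb P[\|\hat w-w^*\|>\beta]$ with the exponent
$$\min\Big\{\frac{k\beta^2}{d^2},\ \frac{n\beta}{k\,d\,d_{\max}\sigma^2},\ \frac{\sqrt n\,\beta}{d\sqrt{d_{\max}}\,\sigma}\Big\}.$$
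For every $k$, this is informative only when $n\gtrsim\sigma^2d^3d_{\max}/\beta^3$. Their bound for a variant without mixing needs $n\gtrsim\sigma^4d^2d_{\max}^2/\beta^2$. Both results assume that $\Sigma=\mathbb E[xx^\top]$ is positive definite, and neither tracks the dependence on $\Sigma$.

[0003] Our results involve $S=\sum_jd_j^2$, $\kappa=\min\{1,R^2/\alpha\}$, and
$$N_1=\frac1{\beta^2}\Big(\frac S{\lambda^2}+\frac{R^2d\,d_{\max}}\lambda\Big),\qquad N_2=\frac{R^2}{\alpha^2}\big(d+\kappa S+\kappa\alpha\,d\,d_{\max}\big).$$
Suppose $\|w^*\|\le R$. A first algorithm reaches coefficient error $\beta$ with $O(\sigma^2N_1)$ subjects when $\Sigma\succeq\lambda I$ (Theorem 1). A second reaches excess loss $\alpha$ with $O(\sigma^2N_2)$ subjects for arbitrary $\Sigma$ (Theorem 2). Each bound has an additive term in $\log m$ that is dominated at small error. Under mild conditions on the parameters and on who holds what, no one-message protocol improves on $N_1$ or $N_2$ (Theorem 3).

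[0004] A mechanism is $(\varepsilon,\delta)$-DP if its output laws $Q,Q'$ on any two tables differing in one row satisfy $Q(E)\le e^\varepsilon Q'(E)+\delta$ for all events $E$. It is $\rho$-zCDP if their Rényi divergence of every order $s>1$ is at most $s\rho$. Below, *private* means either notion, with $0<\varepsilon,\rho\le1$ and $\delta<1$. For the algorithms we take $\delta>0$ and set
$$\sigma^2=16\log(1.25/\delta)/\varepsilon^2\qquad\text{or}\qquad\sigma^2=4/\rho,$$
respectively. In both cases $\sigma\ge1$.

**Lemma 1** (Gaussian mechanism [6, 7]). *Adding standard Gaussian noise to a function of $\ell_2$-sensitivity at most $\sqrt8/\sigma$ is private.*

[0005] The second tool is a special case of Tropp's comparison theorem [8, Theorem 2.3].

**Lemma 2.** *Let $W_1,\dots,W_k$ be i.i.d. positive semidefinite $d\times d$ matrices with $\mathbb E\|W_1\|^2<\infty$ and $\mathbb EW_1=\gamma I$. Let $X$ be a centered symmetric Gaussian matrix with $\operatorname{Var}(\operatorname{tr}MX)\ge\mathbb E(\operatorname{tr}MW_1)^2$ for all symmetric $M$. Put $v=\max_{\|u\|=1}\operatorname{Var}(u^\top Xu)$. With probability at least $0.95$,*
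$$\lambda_{\min}\Big(\frac1k\sum_lW_l\Big)\ge\gamma-\frac{\mathbb E\lambda_{\max}(X)+\sqrt{2v\log(40d)}}{\sqrt k}.$$

We also use two standard Gaussian bounds. A centered symmetric Gaussian $d\times d$ matrix $\Gamma$ has $\mathbb E\lambda_{\max}(\Gamma)\le\sqrt{2\|\mathbb E\Gamma^2\|\log d}$ [8, Fact 3.3]. If $G$ has i.i.d. standard normal entries and $\Lambda\succeq0$, then $\mathbb E\|\Lambda^{1/2}G\Lambda^{1/2}\|\le2\sqrt{\|\Lambda\|\operatorname{tr}\Lambda}$ [9, Proposition 10.1].

[0006] **Notation.** The rows $z_i=(x_i,y_i)\in[-1,1]^{d+1}$, $i\le n$, are i.i.d. from $P$. There are $m\ge2$ parties. Party $j$ holds $d_j\ge0$ feature columns, with $\sum_jd_j=d\ge1$, and one party also holds the label column. We write $\|u\|_H^2=u^\top Hu$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to universal constants.

[0007] **Privacy constraint.** In a *protocol*, the parties share a random variable $B$ that is independent of the data. Party $j$ publishes one message $T_j$, computed from its own table, $B$ and its own coins. This map must be private for every fixed value of $B$, as in [1, 2]. The analyst computes $\hat w\in\mathbb R^d$ from $B$ and the messages.

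[0008] **Utility target.** Let $L(w)=\mathbb E(y-w^\top x)^2$, and let $w^*$ be its minimizer of least norm. The excess loss is $L(w)-L(w^*)=\|w-w^*\|_\Sigma^2$. No linear model is assumed. Let $\mathcal P(R,\lambda)$ be the set of laws on $[-1,1]^{d+1}$ with $\|w^*\|\le R$ and $\Sigma\succeq\lambda I$. Every law on the cube belongs to some $\mathcal P(R,0)$. If $\lambda>0$, then $\|w^*\|\le\lambda^{-1/2}$ automatically, because $\|w^*\|_\Sigma^2\le\mathbb Ey^2\le1$.

### First algorithm: block mixing with de-biasing

[0009] **Release stage.** The algorithm has parameters $r>0$ and $\mu\ge0$. Put
$$b=\lceil\sigma^2(1+r^2d_{\max})\rceil,\qquad k=\lfloor n/b\rfloor.$$
The parties fix disjoint blocks $I_1,\dots,I_k$ of $b$ subjects and share independent uniform signs $s_i$. Each party publishes its own coordinates of
$$\tilde z_l=(\tilde x_l,\tilde y_l)=\frac1{\sqrt b}\sum_{i\in I_l}s_iz_i+\text{noise},\qquad l\le k.$$
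The noise coordinates are independent centered Gaussians. Their variance is $\sigma^2d_j/b$ on a feature of party $j$ and $\sigma^2/b$ on the label. Let $V$ be the diagonal covariance matrix of the feature noise.

Replacing one row of a party's table changes one released row, by at most $2/\sqrt b$ in each coordinate. After dividing each coordinate by its noise level, the squared sensitivity is at most $4/\sigma^2$ for the features plus $4/\sigma^2$ for the label. By Lemma 1, the release is private for every choice of signs.

[0010] **Learning stage.** The analyst computes
$$\hat H=\frac1k\sum_l\tilde x_l\tilde x_l^\top-V+\mu I,\qquad\hat w=\hat H^{-1}\,\frac1k\sum_l\tilde x_l\tilde y_l,$$
and returns $0$ if $\hat H$ is singular.

**Theorem 1.** *Let $\lambda>0$, $0<\beta\le R\le\lambda^{-1/2}$ and $P\in\mathcal P(R,\lambda)$. Run the first algorithm with $r=R$ and $\mu=0$. If*
$$n\ge C\Big(\sigma^2N_1+\frac{d\log m}{\lambda}\Big),$$
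*then $\|\hat w-w^*\|\le\beta$ with probability at least $3/4$. With $9M$ times as many subjects, a selection among $M$ runs on disjoint subjects fails with probability at most $e^{-M/8}$.*

The algorithm does not need to know $\lambda$. We deduce the theorem from a statement that also allows a ridge penalty.

**Proposition 3.** *Suppose $H=\Sigma+\mu I\succeq\ell I$ with $\ell>0$, and suppose the minimizer $w_\mu$ of $F(w)=L(w)+\mu\|w\|^2$ has norm at most $r$. Let $0<\eta\le\min\{1,\ell r^2\}$. If*
$$n\ge C\Big[\frac{\sigma^2}\eta\Big(\frac S\ell+d+r^2d\,d_{\max}\Big)+\frac{d\log m}\ell\Big],\tag{1}$$
*then $F(\hat w)-F(w_\mu)=\|\hat w-w_\mu\|_H^2\le\eta$ with probability at least $0.9$.*

[0011] *Proof.* **Step 1: parameters.** Define
$$\Lambda=H^{-1/2}(\Sigma+V)H^{-1/2},\quad\gamma=1+\frac{\sigma^2d_{\max}}{b\ell},\quad\Delta=d+\frac{\sigma^2S}{b\ell},\quad K=\frac d{b\ell}.$$
Then $\|\Lambda\|\le\gamma$ and $\operatorname{tr}\Lambda\le\Delta$. The choice of $b$, together with $S\ge d$ and $S\ge d_{\max}\sqrt S\ge d_{\max}\sqrt d$, gives
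$$\gamma\le1+\frac1{\ell r^2}\le\frac2\eta,\qquad K\le\Delta,\qquad\gamma\sqrt d\le\Delta.\tag{2}$$
Since $S\ge d^2/m$, we have $\log(2d)\le\log m+2d/m\le\log m+2S/d$. Hence $K\log(2d)\le K\log m+2\Delta$. Since $b\le2\sigma^2(1+r^2d_{\max})$, condition (1) implies
$$k\ge C'\big(\Delta/\eta+K\log(2d)\big),\tag{3}$$
where $C'$ can be made as large as we wish by increasing $C$.

**Step 2: fourth moments.** Over the randomness of the data, the signs and the noise, the released rows are i.i.d. and centered. Let $\Omega$ be their covariance. For every symmetric $M$,
$$\operatorname{Var}(\tilde z^\top M\tilde z)\le2\operatorname{tr}(M\Omega M\Omega)+\frac1b\,\mathbb E(z^\top Mz)^2.\tag{4}$$
Indeed, for a centered vector $Z$ with covariance $\Omega_Z$, the quantity $\operatorname{Var}(Z^\top MZ)-2\operatorname{tr}(M\Omega_ZM\Omega_Z)$ is a linear combination of fourth cumulants. It is therefore additive over independent summands and vanishes for Gaussians. Each of the $b$ summands $s_iz_i/\sqrt b$ contributes at most $b^{-2}\mathbb E(z^\top Mz)^2$.

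**Step 3: the gradient.** Let $\tilde e=\tilde y-w_\mu^\top\tilde x$. Since $L(w_\mu)\le F(0)\le1$,
$$\mathbb E\tilde e^2\le L(w_\mu)+\sigma^2(1+r^2d_{\max})/b\le2.$$
The vector
$$U=\frac1k\sum_l\tilde x_l\tilde y_l-\hat Hw_\mu=\frac1k\sum_l\tilde x_l\tilde e_l+(V-\mu I)w_\mu$$
has mean $\mathbb E[xy]-Hw_\mu=0$. Applying (4) to a product of two linear forms, and then Cauchy–Schwarz, gives
$$\operatorname{Var}\big((u^\top\tilde x)\tilde e\big)\le2\,\mathbb E(u^\top\tilde x)^2\,\mathbb E\tilde e^2+\frac1b\,\mathbb E\big[(u^\top x)^2(y-w_\mu^\top x)^2\big].$$
Sum over the columns $u$ of $H^{-1/2}$ and use $x^\top H^{-1}x\le d/\ell$. This yields $\mathbb E\|U\|_{H^{-1}}^2\le(4\Delta+K)/k\le5\Delta/k$. By Markov's inequality, $\|U\|_{H^{-1}}^2\le100\Delta/k$ with probability at least $0.95$.

**Step 4: the Hessian.** Put
$$W_l=H^{-1/2}\tilde x_l\tilde x_l^\top H^{-1/2}+\gamma I-\Lambda.$$
These matrices are positive semidefinite and have mean $\gamma I$. With $\bar x=H^{-1/2}x$, inequality (4) gives
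$$\mathbb E(\operatorname{tr}MW_1)^2\le\gamma^2(\operatorname{tr}M)^2+2\operatorname{tr}(M\Lambda M\Lambda)+b^{-1}\mathbb E(\bar x^\top M\bar x)^2.$$
The right side equals $\operatorname{Var}(\operatorname{tr}MX)$ for the independent sum
$$X=\gamma g_0I+\Lambda^{1/2}\frac{G+G^\top}{\sqrt2}\Lambda^{1/2}+\Gamma.$$
Here $g_0$ and the entries of $G$ are standard normal, and $\Gamma$ is the centered symmetric Gaussian matrix with $\operatorname{Var}(\operatorname{tr}M\Gamma)=b^{-1}\mathbb E(\bar x^\top M\bar x)^2$.

We have $\mathbb E\Gamma^2=b^{-1}\mathbb E[\|\bar x\|^2\bar x\bar x^\top]\preceq KI$. The bounds in [0005] give
$$\mathbb E\lambda_{\max}(X)\le2\sqrt{2\gamma\Delta}+\sqrt{2K\log d},$$
and the choice $M=uu^\top$ gives $v\le3\gamma^2+K$. By (2), both $\gamma\Delta$ and $\gamma^2\log(40d)$ are $O(\Delta/\eta)$. Lemma 2 and (3) therefore show that, with probability at least $0.95$,
$$H^{-1/2}(\hat H-H)H^{-1/2}=\frac1k\sum_lW_l-\gamma I\succeq-\tfrac12I.$$

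When both events hold, $\hat H\succeq H/2$ and $\hat w-w_\mu=\hat H^{-1}U$. Hence $\|\hat w-w_\mu\|_H^2\le4\|U\|^2_{H^{-1}}\le400\Delta/k\le\eta$. ∎

[0012] *Proof of Theorem 1.* Apply Proposition 3 with $\ell=\lambda$ and $\eta=\lambda\beta^2$. The term $d$ in (1) is at most $S/\lambda$, because $\lambda\le1$.

For the last statement we use the selection rule of [16]. Make $M$ runs at accuracy $\beta/3$, and return the estimate at the center of the smallest ball that contains more than half of the estimates. By Hoeffding's inequality, more than half of the runs succeed except with probability $e^{-M/8}$. In that case the chosen ball has radius at most $2\beta/3$ and contains a successful estimate. ∎

### Second algorithm: column thinning before block mixing

[0013] Theorem 1 gives nothing as $\lambda\to0$. A ridge penalty can stand in for the missing eigenvalue. When $R^2$ is much smaller than $\alpha$, it also pays to discard columns, because a party that releases fewer columns adds less noise to each. Put
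$$g=\max\Big\{1,\Big\lfloor\frac\alpha{80R^2}\Big\rfloor\Big\},\qquad r^2=40gR^2,\qquad\mu=\frac{\alpha}{80gR^2}.$$

**Release stage.** List the features party by party, and cut the list into consecutive groups of size $g$, the last possibly smaller. Using shared randomness, keep one uniformly chosen column from each group, independently. Release the kept columns and the label as in [0009], with all dimensions counted after thinning. Privacy holds for every outcome of the thinning.

**Learning stage.** Apply [0010] to the kept columns, and give weight zero to the others.

**Theorem 2.** *Let $P\in\mathcal P(R,0)$ and $0<\alpha\le\min\{1,R^2d\}$. If*
$$n\ge C\Big(\sigma^2N_2+\frac{R^2d\log m}\alpha\Big),$$
*then the second algorithm satisfies $L(\hat w)-L(w^*)\le\alpha$ with probability at least $3/4$.*

For larger $\alpha$, the vector $0$ already has excess loss at most $\alpha$.

[0014] *Proof.* We begin with Maurey's sampling argument [10]. Let $w'$ give each kept column its weight in $w^*$ multiplied by the size of its group. Over the thinning, $\mathbb Ew'=w^*$ and $\mathbb E\|w'\|^2\le gR^2$.

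The groups are independent and the coordinates of $x$ lie in $[-1,1]$. Hence $\operatorname{Var}(w'^\top x)\le gR^2$ for each fixed $x$. This variance is zero if $g=1$, and $gR^2\le\alpha/80$ otherwise. The nonnegative variable
$$F(w')-L(w^*)=\|w'-w^*\|_\Sigma^2+\mu\|w'\|^2$$
therefore has mean at most $\alpha/40$. It is at most $\alpha/2$ with probability at least $0.95$.

Fix such a thinning, and let $w_\mu$ minimize $F$ over the kept columns. Then $F(w_\mu)\le L(w^*)+\alpha/2$. Since $L(w_\mu)\ge L(w^*)$, it follows that $\|w_\mu\|^2\le\alpha/(2\mu)=r^2$. Apply Proposition 3 to the kept columns with $\ell=\mu$ and $\eta=\alpha/2=\mu r^2$. With probability at least $0.9$, it gives
$$L(\hat w)\le F(\hat w)\le F(w_\mu)+\alpha/2\le L(w^*)+\alpha.$$

It remains to check (1). Primes denote dimensions after thinning. As $g\le d$, we have $d'\le2d/g$ and $d_j'\le d_j/g+2$. Thus
$$S'\le\sum_jd_j'(d_j/g+2)\le S/g^2+6d/g.$$
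The right side of (1) is therefore at most a constant times
$$\frac{\sigma^2}\alpha\Big[\frac{R^2}\alpha\Big(\frac Sg+d\Big)+\frac dg+\frac{R^2d\,d_{\max}}g+R^2d\Big]+\frac{R^2d\log m}\alpha.$$
Finally use $1/g\le160\kappa\le160R^2/\alpha$ and $\alpha\le1$. ∎

### Optimality of the two algorithms

[0015] The lower bounds need one condition on who holds what.

**(H)** *Either $R\ge1$ and at least two parties hold features, or $R\le1$ and some party with $d_{\max}$ features does not hold the label.*

For $(\varepsilon,\delta)$-DP we now write $\rho=\varepsilon^2$ and allow $\delta=0$. Conditions on $\delta$ are void for zCDP.

**Theorem 3.** *Assume (H).*

*(i) Let $\bar\lambda=\lambda\max\{1,R^2\}\in(0,1/24]$, $0<\beta\le R/512$ and $\delta\le\bar\lambda\varepsilon^2/d_{\max}$. If a private protocol achieves $\|\hat w-w^*\|\le\beta$ with probability at least $3/4$ for all $P\in\mathcal P(R,\lambda)$, then $n\ge cN_1/\rho$.*

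*(ii) Let $0<\alpha\le c\min\{1,R^2d\}$ and $\delta\le\alpha\varepsilon^2/d_{\max}$. If a private protocol achieves excess loss at most $\alpha$ with probability at least $3/4$ for all $P\in\mathcal P(R,0)$, then $n\ge cN_2/\rho$.*

The proof uses two information lemmas, three hard families with $R\le1$, and two reductions that change the radius.

[0016] Let $\xi$ be uniform on $\{\pm1\}^p$. For $0<a\le1$, let $\pi_a$ be the law of a vector that equals $\xi$ with probability $a$ and $0$ otherwise. With $\operatorname{sgn}0=0$, for every $\nu\in\{\pm1\}^p$,
$$\mathbb E[\xi\operatorname{sgn}\langle\nu,\xi\rangle]=\tau_p\nu,\qquad\tau_p=\frac{\mathbb E|\xi_1+\dots+\xi_p|}p\in\Big[\frac1{2\sqrt p},\frac1{\sqrt p}\Big].$$
A *random test* $\varphi$ is either the function $x\mapsto x_J$ with $J$ uniform, or the function $x\mapsto\operatorname{sgn}\langle\nu,x\rangle$ with $\nu$ uniform.

**Lemma 4.** *Let $\varphi$ be a random test and $0\le\theta\le1$. Let $\psi$ have mean zero under a law $\Pi$, with $|\psi|\le1$. Given $\varphi$, draw $(x_i,v_i)$, $i\le n$, independently with density $1+\theta\varphi(x)\psi(v)$ relative to $\pi_a\otimes\Pi$. Let $T$ be the output of a fixed private mechanism on $x_{1:n}$, with $\delta\le a\varepsilon^2/p$. Then the law $P_T$ of $T$ does not depend on $(\varphi,\psi)$, and*
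$$\mathbb E_\varphi\,\mathrm{KL}\big(P^\varphi_{T,v_{1:n}}\,\big\|\,P_T\otimes\Pi^n\big)\le8n\theta^2a^2\rho/p.$$

*Proof.* For every function $f$ on the cube,
$$\mathbb E_\varphi\big(\mathbb E_\xi\,\varphi(\xi)f(\xi)\big)^2\le\mathbb E_\xi f(\xi)^2/p.\tag{5}$$
For coordinates this is Bessel's inequality. In the other case the left side is $\sum_A\widehat{\mathrm{Maj}}(A)^2\hat f(A)^2$, where $\mathrm{Maj}(\xi)=\operatorname{sgn}\sum_i\xi_i$ has mean zero. For $i\in A$, the number $\widehat{\mathrm{Maj}}(A)$ is a Fourier coefficient of the $i$th discrete derivative of $\mathrm{Maj}$. That derivative is nonnegative with mean $\tau_p$, so $|\widehat{\mathrm{Maj}}(A)|\le\tau_p$. This proves (5).

The marginals of $x_i$ and $v_i$ are $\pi_a$ and $\Pi$. So for fixed $\varphi$, the divergence equals $I(v_{1:n};T)$. The variable $v_i$ is independent of the other rows, and $v_{<i}$ is independent of $(v_i,T)$ given $x_{-i}$. The chain rule therefore gives
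$$I(v_{1:n};T)\le\sum_iI(v_i;T\mid x_{-i}).$$

Fix $x_{-i}$, whose law does not depend on $\varphi$. Let $Q_x$ be the law of $T$ when $x_i=x$, let $\bar Q=\mathbb E_{\pi_a}Q_x$, and let $f_\xi=dQ_\xi/d\bar Q$. Relative to $\Pi\otimes\bar Q$, the pair $(v_i,T)$ has density $1+\theta\psi(v)\Phi(t)$, where
$$\Phi(t)=\mathbb E[\varphi(x_i)\mid T=t]=a\,\mathbb E_\xi\big[\varphi(\xi)(f_\xi(t)-1)\big].$$
Since $\mathrm{KL}\le\chi^2$, it suffices to show that $\mathbb E_\varphi\mathbb E_{\bar Q}\Phi^2\le8a^2\rho/p$.

Under zCDP, convexity gives $\chi^2(Q_\xi\|\bar Q)\le\max_x\chi^2(Q_\xi\|Q_x)\le e^{2\rho}-1\le7\rho$. Now apply (5).

Under $(\varepsilon,\delta)$-DP, the privacy inequalities hold in both directions between $Q_\xi$ and $\bar Q$. Hence clipping $f_\xi$ to $[e^{-\varepsilon},e^\varepsilon]$ changes it by at most $2\delta$ in $L^1(\bar Q)$. The clipped function is within $2\varepsilon$ of $1$. Write $\Phi=\Phi'+\Phi''$, where $\Phi'$ is defined with the clipped function. Because $|\Phi|\le1$, we have $\Phi^2\le\Phi\Phi'+|\Phi''|$, and so $\Phi^2\le\Phi'^2+2|\Phi''|$. By (5), the mean of $\Phi^2$ is at most $4a^2\varepsilon^2/p+4a\delta\le8a^2\varepsilon^2/p$. ∎

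[0017] The next lemma is a form of Assouad's argument.

**Lemma 5.** *Let $\nu$ be a uniform sign vector indexed by some of the features and divided into blocks $\nu^j$ of lengths $p_j$. Suppose $P$ is drawn at random in such a way that $\nu_iw_i^*\ge\omega_i>0$ always holds, where $\omega$ is a fixed vector, constant on blocks, with $\|\omega\|=4\beta$. Suppose $\hat w$ is a randomized function of an observation $O$ with $I(\nu^j;O)\le p_j/50$ for all $j$. Then $\mathbb P[\|\hat w-w^*\|>\beta]\ge1/3$.*

*Proof.* Guess $\nu_i$ by the sign of $\hat w_i$, breaking ties arbitrarily. By Pinsker's inequality, the guess is wrong with probability at least $\frac12-\sqrt{I(\nu_i;O)/2}$. By independence, the informations $I(\nu_i;O)$ in block $j$ sum to at most $I(\nu^j;O)$. By Jensen's inequality, the average error probability in each block is thus at least $0.4$.

The fraction of $\|\omega\|^2$ carried by wrong guesses lies in $[0,1]$ and has mean at least $0.4$. It is therefore at least $0.1$ with probability at least $1/3$. On that event, $\|\hat w-w^*\|^2\ge1.6\beta^2$. ∎

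[0018] **Proposition 6.** *Let $R\le1$, $0<\lambda\le1/4$, $0<\beta\le R/32$ and $\delta\le\lambda\varepsilon^2/d_{\max}$. Suppose a protocol has $\mathbb P[\|\hat w-w^*\|>\beta]<1/3$ on all of $\mathcal P(R,\lambda)$. In each part below, only the parties called private must be private and have at most $d_{\max}$ features. The others may pool and publish their data.*

*(a) If the parties that do not hold the label are private, and $S_0$ is the sum of their $d_j^2$, then $n\gtrsim S_0/(\rho\lambda^2\beta^2)$.*

*(b) If a private party holds $p$ features, and the label and the other $q$ features are held elsewhere, then $n\gtrsim R^2pq/(\rho\lambda\beta^2)$.*

*(c) If a private party holds only the label, and $q$ features are held elsewhere, then $n\gtrsim q/(\rho\beta^2)$.*

*Proof.* We may assume that the claimed bound is positive. We use throughout that $I(\nu;O)$ is at most the average divergence of the law of $O$ given $\nu$ from any law not depending on $\nu$.

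**(a) Rarely active features at every party.** Put $a=2\lambda$, $\theta=16\beta$ and $\theta_j=\theta d_j/\sqrt{S_0}$. Let $y$ be a uniform sign. Given $y$, the private parties with $d_j\ge1$ receive independent rows $x^j$ with density
$$1+\theta_j\,y\operatorname{sgn}\langle\nu^j,x^j\rangle$$
relative to $\pi_a$. Any features of the label holder are independent uniform signs. They have coefficient zero, and we omit them from the computation.

Put $h_j=a\theta_j\tau_{d_j}\nu^j$, and let $h$ be the concatenation of these vectors. Then $\mathbb E[xy]=h$ and $\Sigma=D+hh^\top$, where $D$ is block diagonal with blocks $aI-h_jh_j^\top$. Since $\|h\|^2\le a^2\theta^2\le a/2$, we have $\Sigma\succeq D\succeq\lambda I$ and $h^\top D^{-1}h\le1$. By the Sherman–Morrison formula, block $j$ of $w^*$ is
$$\frac{h_j}{(a-\|h_j\|^2)(1+h^\top D^{-1}h)}.$$
This is $\theta_j\tau_{d_j}\nu^j$ times a number in $[1/2,2]$. So $\|w^*\|\le2\theta\le R$, and we may take $\omega_i=\theta_j/(4\sqrt{d_j})$ on block $j$. Then $\|\omega\|=4\beta$.

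Let $O$ consist of $B$, all labels and all private messages. The pair $(B,y_{1:n})$ is independent of $\nu$, and given this pair, the pairs $(\nu^j,T_j)$ are independent across $j$. Lemma 4, applied for each value of $B$, gives
$$I(\nu^j;O)=I(\nu^j;T_j,y_{1:n}\mid B)\le\frac{8n\theta_j^2a^2\rho}{d_j}=d_j\cdot\frac{8n\theta^2a^2\rho}{S_0}.$$
Lemma 5 forces $8n\theta^2a^2\rho/S_0>1/50$.

**(b) A relevant column that its owner cannot identify.** The private party holds $x\in\{\pm1\}^p$. The other features are $\sqrt{2\lambda}\,\zeta$ with $\zeta\in\{\pm1\}^q$, and $y\in\{\pm1\}$. Draw $J\le p$ and $\nu\in\{\pm1\}^q$ uniformly, and put $\theta=32\sqrt{2\lambda}\,\beta/R\le\sqrt{2\lambda}$. A fair coin assigns each row one of two densities relative to the uniform law:
$$1+R\,x_Jy\quad(\text{type }0),\qquad1-\theta\,x_J\operatorname{sgn}\langle\nu,\zeta\rangle\quad(\text{type }1).$$

Put $h=\theta\tau_q\nu/2$, so that $\|h\|\le\theta/2\le1/2$. The only nonzero cross moments are $\mathbb E[x_Jy]=R/2$ and $\mathbb E[x_J\zeta]=-h$. The second-moment matrix of $(x,\zeta)$ is at least $I/2$, so $\Sigma\succeq\lambda I$. The normal equations give
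$$w_J^*=\frac R{2(1-\|h\|^2)}\in\Big[\frac R2,\frac{2R}3\Big].$$
They give zero on the rest of $x$, and $w_J^*h/\sqrt{2\lambda}$ on the other $q$ features. The last vector has norm at most $R/3$, so $\|w^*\|\le R$. On those $q$ features we may take $\omega_i=R\theta/(8\sqrt{2\lambda q})=4\beta/\sqrt q$.

Let $\Xi$ consist of $B$, the types, and the private party's rows of type 0. It is independent of $(J,\nu)$, because $x$ is uniform under both types. Let $O$ consist of $\Xi$, $J$, the private message $T$, and all data held elsewhere.

Given $(\Xi,J)$, the outside data of type 0 are independent of everything else. Given $\Xi$, the message $T$ is a private function of at most $n$ rows of type 1, and this function does not depend on $J$. Lemma 4 with $a=1$ and $\varphi(x)=x_J$ therefore gives $I(\nu;O)\le8n\theta^2\rho/p$. Lemma 5 forces this bound to exceed $q/50$.

**(c) A private label.** Give $(x,y)\in\{\pm1\}^{q+1}$ the density $1+\theta y\operatorname{sgn}\langle\nu,x\rangle$, with $\theta=8\beta$. Then $\Sigma=I$ and $w^*=\theta\tau_q\nu$. So $\|w^*\|\le R$, and we may take $\omega_i=4\beta/\sqrt q$. Let $O$ consist of $B$, the features and the label holder's message. Lemma 4, applied to the label with $p=a=1$, gives $I(\nu;O)\le8n\theta^2\rho$. Again this bound must exceed $q/50$. ∎

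[0019] *Proof of Theorem 3(i).* Suppose first that $R\le1$ and that a party with $d_{\max}$ features does not hold the label. Then $S_0\ge S/2$. Apply Proposition 6(a), and apply 6(b) with $p=d_{\max}$ and $q=d-d_{\max}$. Since $R^2d_{\max}^2/\lambda\le S/\lambda^2$, the two bounds together give $n\gtrsim N_1/\rho$.

Now suppose $R\ge1$, $d_1=d_{\max}$ and $d_2\ge1$. Consider a smaller problem in which one feature column of party 2 serves as the label. Let $(x,t)\sim P_0\in\mathcal P(1,\lambda_0)$ be an instance of it, where $\lambda_0=6R^2\lambda\le1/4$. Write $w_0$ for its minimizer and $L_0\in[0,1]$ for its minimal loss. Define a law $P$ with features $(x,t)$ and label $y$ as follows:

- With probability $1/(2R^2)$, draw $(x,t)$ from $P_0$ and put $y=0$.
- With probability $1/2$, put $(x,t,y)=(0,s/R,s/2)$ for a uniform sign $s$.
- Otherwise put $(x,t,y)=0$.

With weights $v$ on $x$ and $u$ on $t$, the loss is
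$$L(v,u)=\frac12\Big(\frac12-\frac uR\Big)^2+\frac1{2R^2}\,\mathbb E_{P_0}(ut+v^\top x)^2.$$
It is minimized at $u^*=R/(2+2L_0)\in[R/4,R/2]$ and $v^*=-u^*w_0$. This minimizer has norm at most $R$.

Write $E=\mathbb E_{P_0}(ut+v^\top x)^2$. Then $\lambda_0\|v\|^2\le\mathbb E_{P_0}(v^\top x)^2\le2E+2u^2$. So the quadratic part of $L$ satisfies
$$\frac{u^2+E}{2R^2}\ge\frac{\lambda_0}{6R^2}\big(u^2+\|v\|^2\big).$$
Hence $P\in\mathcal P(R,\lambda)$.

A protocol for $P$ with $n$ subjects now yields one for $P_0$ with $n_0=\lfloor10n/R^2\rfloor$ subjects. The parties draw the three cases and the signs from shared randomness, and insert their real rows in order wherever the first case occurs. If they run out of rows, they insert zeros. By Markov's inequality this happens with probability at most $1/20$. The column $y$ depends only on shared randomness, so any party can hold it. Each real row is used at most once, so privacy is preserved.

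If $(\hat v,\hat u)$ is within $\beta$ of $(v^*,u^*)$, then $\hat u\ge R/8$ and
$$\Big\|-\frac{\hat v}{\hat u}-w_0\Big\|=\frac{\|(\hat v-v^*)+(\hat u-u^*)w_0\|}{\hat u}\le\frac{16\beta}R=:\beta_0\le\frac1{32}.$$
The new protocol thus fails with probability at most $1/4+1/20<1/3$. Parts (a) and (b) of Proposition 6 give
$$\frac{10n}{R^2}\gtrsim\frac1{\rho\beta_0^2}\Big(\frac S{\lambda_0^2}+\frac{d_{\max}(d-d_{\max}-1)}{\lambda_0}\Big).$$
Since $d_{\max}^2+d_{\max}\le2S$, the last numerator may be replaced by $d\,d_{\max}$. Substituting $\lambda_0$ and $\beta_0$ gives $n\gtrsim N_1/\rho$. ∎

[0020] *Proof of Theorem 3(ii).* Put $A=24\cdot512^2$, and take the constant in the hypothesis on $\alpha$ to be at most $1/(4A)$.

**Case $A\alpha\le R^2$.** Let $\beta=R/512$ and $\lambda=\alpha/\beta^2$. Then $\alpha\le\bar\lambda\le1/24$. On $\mathcal P(R,\lambda)\subset\mathcal P(R,0)$, excess loss at most $\alpha$ implies coefficient error at most $\beta$. Part (i) gives
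$$n\gtrsim\frac{R^2}{\rho\alpha^2}(S+\alpha\,d\,d_{\max}).$$
This suffices because $d\le S$ and $\kappa\le1$.

**Case $A\alpha>R^2$.** Here $R<1$, so by (H) some party with $d_{\max}$ features does not hold the label. Put $g=\lceil A\alpha/R^2\rceil$ and $R_0=R\sqrt g$. Then $A\alpha\le R_0^2\le2A\alpha\le1$ and $g\le d/2$.

Take an instance of $\mathcal P(R_0,1/4)$ with at most $d/g$ features. Copy each feature $g$ times and pad with zero columns. Dividing each optimal weight equally among its copies shows that the result lies in $\mathcal P(R,0)$. Conversely, summing the weights of $\hat w$ over the copies preserves the loss. So excess loss at most $\alpha$ gives coefficient error at most $2\sqrt\alpha\le R_0/32$ in the smaller instance.

We apply the three parts of Proposition 6 with different placements of the copies:

- For (a), all copies of a feature stay within one party.
- For (b), the private party is one with $d_{\max}$ features and no label, and the columns of all other parties are pooled.
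- For (c), the columns outside the label holder are pooled. There are at least $d/2$ of them.

This gives
$$n\rho\alpha\gtrsim\sum_{j\text{ without the label}}\Big\lfloor\frac{d_j}g\Big\rfloor^2,\qquad n\rho\alpha\gtrsim\alpha\Big\lfloor\frac{d_{\max}}g\Big\rfloor\Big\lfloor\frac{d-d_{\max}}g\Big\rfloor,\qquad n\rho\alpha\gtrsim\Big\lfloor\frac d{2g}\Big\rfloor\ge\frac d{4g}.$$
For $u,v\ge0$ we have $\lfloor u\rfloor\lfloor v\rfloor\ge uv-u-v$. Removing the floors from the first two bounds therefore costs $O(d/g)$, which the third bound absorbs. Using $S_0\ge S/2$ and $\alpha d_{\max}^2\le S$, we obtain
$$n\rho\alpha\gtrsim\frac dg+\frac{S+\alpha\,d\,d_{\max}}{g^2}.$$
Since $1/g\gtrsim R^2/\alpha\ge\kappa$, this proves $n\gtrsim N_2/\rho$. ∎

### Comparison and earlier work

[0021] If $\alpha\log m\le1$, the additive term in Theorem 2 is at most $\sigma^2N_2$. Theorems 2 and 3(ii) then give the formula in the abstract. Two examples under zCDP, within the range stated there, show that each of its terms matters.

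- Let $R=d^{-1/2}$, which covers the weights in the synthetic experiments of [1], and let the $m$ parties have equal size. The sample complexity is of order
$$\frac1{\rho\alpha^2}\Big(1+\frac{\min\{d,1/\alpha\}}m\Big).$$
It stops growing with $d$ once $d\ge1/\alpha$.
- Let $R=1$, let one party hold about $\sqrt d$ features, and let every other party hold one. The sample complexity is of order $\rho^{-1}(d/\alpha^2+d^{3/2}/\alpha)$.

For fixed $\lambda$ and $\beta^2\log m\le1$, Theorem 1 needs $O(\sigma^2d\,d_{\max}/\beta^2)$ subjects. This is smaller than the two requirements in [0002] by factors of $d^2/\beta$ and $\sigma^2d\,d_{\max}$, respectively.

[0022] The closest work is that of Auddy, Cai and Chakraborty [3]. They study two servers and a correctly specified sub-Gaussian linear model, with bounded coefficients and with eigenvalues bounded above and below by constants. For equal budgets, they determine the non-interactive squared error $\min\{1,d^2/(n\varepsilon^2)\}$ up to a factor $(\log n)^2\log(1/\delta)$. Zare Moayedi et al. [5] determine the rate of two-party covariance estimation under pure privacy, also up to logarithms. With two parties, $S$ and $d\,d_{\max}$ both have order $d^2$, so the distinction between them does not arise in those papers. The results above cover any number of parties, misspecified models and singular designs, and they give the sharp dependence on $R$ and $\lambda$. In the other direction, [3] and [5] allow unequal budgets and unbounded data, and [3] also treats interaction.

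[0023] Several ingredients come from earlier work.

- Mixing rows and subtracting the noise covariance appear, as separate algorithms, in [1, 2].
- Noisy sums over matched blocks were used for vertically split data in [4], and then in [3, 5].
- Dimension reduction gives dimension-free rates under central privacy in [11].
- Lemma 4 combines the contraction method of local privacy [12] with the comparison to a product law used for correlation estimation in [13, 5].
- The hidden column follows the idea of Shamir's hide-and-seek problem [14].
- The effect of the covariate distribution on private regression, beyond its covariance, is studied in [15].

What this paper adds is the calibration of blocks, noise, ridge and thinning that attains $N_2$, and the hard families and radius reductions that show all three of its terms to be necessary.

[0024] In conclusion, a bound on the norm of the minimizer can replace the assumption of no perfect multicollinearity, and the price is known up to constants under zCDP. The factor $\log(1/\delta)$ under approximate privacy remains open. So do the necessity of the additive $\log m$ term and the configurations excluded by (H).

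## WHAT IS CLAIMED

1. For bounded i.i.d. data with $\|w^*\|\le R$, one private message per party gives excess loss $\alpha$ with probability $3/4$ from $O(\sigma^2N_2+R^2d\log m/\alpha)$ subjects, with no condition on $\Sigma$ (Theorem 2).
2. If also $\Sigma\succeq\lambda I$ and $\beta\le R\le\lambda^{-1/2}$, coefficient error $\beta$ is attained with the same probability from $O(\sigma^2N_1+d\log m/\lambda)$ subjects (Theorem 1).
3. Under (H) and in the parameter ranges of Theorem 3, every such protocol needs $\Omega(N_2/\rho)$ and $\Omega(N_1/\rho)$ subjects, respectively.
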